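\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\one}{\mathbf{1}}
\newcommand{\supp}{\operatorname{supp}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{\LARGE \bf An exact criterion for global observability of AC networks: application to power flow analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine when a zero of the power flow residual must be the true state of the network. We consider any placement of complex power meters (flows or injections) and voltmeters, with generic line admittances and arbitrary fixed shunts. We prove a necessary and sufficient condition for the readings to determine almost every state among all complex voltage vectors, up to a common phase. The condition is combinatorial and can be checked in polynomial time. It implies that every locally observable placement without critical measurements is globally observable. Finally, for each lossy inductive network without shunts and with at least three buses, we show that the bus injections alone determine almost every state if and only if the lines do not all have the same R/X ratio, and we derive a global error bound for the modified projected Gauss-Newton method.
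\end{abstract}

\section{INTRODUCTION}
\noindent Power flow analysis and state estimation both ask for the state $x^*$ of an electrical network, given the values $F(x^*)$ of some powers and voltage magnitudes. A common approach is to solve:
\begin{align}\label{eq:ls}
\min_{x\in\mathbf{C}}\ f(x):=\|F(x)-F(x^*)\|,
\end{align}
where $\mathbf{C}$ is a box. Nabou, Toma and Necoara \cite{NTN} proposed for this problem a projected version (MPG-N) of Nesterov's modified Gauss-Newton method \cite{Nes}. In their experiments $F$ consists of the injections at all buses, with no slack bus, and a small residual is the criterion for having reached $x^*$. However, power flow equations can have many isolated solutions \cite{BB}. Hence even a global minimizer of \eqref{eq:ls} may be far from $x^*$.

The classical theory of observability treats the linearized equations. Krumpholz, Clements and Davis \cite{KCD} characterized the observable placements by means of a spanning tree whose lines are assigned to meters (see also \cite{AG}). This gives only local uniqueness. For the nonlinear equations, sufficient conditions are known. Voltage magnitudes at all buses and flows on a spanning tree are used in \cite{ZML}, and a semidefinite relaxation recovers states close to the flat profile in \cite{MLB}. Multiple solutions caused by current magnitude measurements are studied in \cite{AG97}. We are not aware of a necessary and sufficient condition for global uniqueness.
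\medskip

\noindent This leads to the question of which placements determine the state globally. In this paper we answer it for complex power meters and voltmeters. More precisely, we show that there are exactly two sources of uniqueness. The first is \emph{redundancy}: a minimal set of $2n$ real readings that involves only $n$ buses determines these buses up to a phase, although it has just one spare equation. The second is \emph{linear propagation}: a meter located at a known bus gives a linear equation. A placement is globally observable if and only if these two mechanisms cover the network, in the sense of the test in Section \ref{sec:test} (Theorems \ref{th:yes} and \ref{th:no}).

The result is an analogue for power networks of the characterization of globally rigid frameworks in the plane \cite{Hen,Con,JJ}, and we borrow from that theory. The transfer of stresses between two solutions is due to Connelly \cite{Con}. Degree arguments for finding a second solution appear in \cite{Hen,GHT}, and our counting arguments are standard for sparse hypergraphs \cite{ST}. The main new step is to differentiate with respect to the line admittances, which reduces an arbitrary redundancy to two cases that we can solve directly.

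Our statements hold for almost every state. Thus they do not cover states constrained to have exactly zero injection at some buses. The general criterion also assumes, as in \cite{KCD}, that active and reactive powers are measured in pairs.
\medskip

\noindent\textit{Content}. Section \ref{sec:prel} introduces the model and our tools. Section \ref{sec:test} gives the test and proves that it is exact. Section \ref{sec:pf} treats power flow analysis on a fixed network.

\section{Notations and preliminaries}\label{sec:prel}
\noindent The network is a simple connected graph with bus set $V$, $|V|=N\ge2$. A state is a vector $v\in\mathbb{C}^N$, the flat state is $\one=(1,\dots,1)$, and $j^2=-1$. Each line $ik$ has a series admittance $y_{ik}$ with $\Re y_{ik}>0>\Im y_{ik}$.

A \emph{meter} $\mu$ consists of a bus $i=o(\mu)$, where it is located, a nonempty set $E_\mu$ of lines at $i$, and a fixed shunt $a_\mu\in\mathbb{C}$. It measures the conjugate complex power:
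\begin{align*}
s_\mu(v)&=\bar v_i\,\ell_\mu(v)+a_\mu|v_i|^2,\\
\ell_\mu(v)&=\sum_{ik\in E_\mu}y_{ik}(v_i-v_k).
\end{align*}
A flow meter has one line, and an injection meter has all the lines at its bus. Meters at the same bus are assumed to have disjoint sets of lines. For flows and injections this is no restriction, since measured flows can be subtracted from the injection. (If no line remains, we are left with $|v_i|^2$ or with nothing.) A \emph{voltmeter} at bus $i$ measures $|v_i|^2$.

A \emph{placement} is a collection of meters and voltmeters. Its \emph{readings} are the Hermitian forms $\Re s_\mu$, $\Im s_\mu$ and $|v_i|^2$, which we collect in $F_y:\mathbb{C}^N\to\mathbb{R}^m$. The \emph{support} of a reading is the set of buses on which it depends. The support of a set $R$ of readings or meters, $\supp R$, is the union of their supports. Since $F_y(e^{j\alpha}v)=F_y(v)$, the real Jacobian $\nabla F_y(v)$ has rank at most $2N-1$.
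\medskip

\begin{definition}
A state $v$ is \emph{identifiable} if every $v'\in\mathbb{C}^N$ with $F_y(v')=F_y(v)$ has the form $e^{j\alpha}v$. A placement is \emph{globally observable} if $v$ is identifiable for almost every (a.e.) pair $(y,v)$.
\end{definition}
\medskip

\noindent The pairs for which $v$ is not identifiable form a semialgebraic set. If it has positive measure, then semialgebraic selection and stratification \cite{BCR} give an open ball $\Omega$ and a semialgebraic $C^1$ map $v'=v'(y,v)$ on $\Omega$ such that:
\begin{align}\label{eq:branch}
F_y(v')=F_y(v),\qquad v'\ne e^{j\alpha}v\quad\forall\alpha\in\mathbb{R}.
\end{align}
We call it a \emph{second branch}. The same holds with $y$ fixed.

A \emph{stress} at $v$ is a left null vector of $\nabla F_y(v)$. Equivalently, it consists of numbers $c_\mu\in\mathbb{C}$ and $\kappa_i\in\mathbb{R}$ such that the Hermitian matrix $H$ defined by:
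\begin{align*}
u^HHu=\Re\sum_\mu c_\mu s_\mu(u)+\sum_i\kappa_i|u_i|^2
\end{align*}
satisfies $Hv=0$. We write $c_{ik}=c_\mu$ if $o(\mu)=i$ and $ik\in E_\mu$, and $c_{ik}=0$ if there is no such meter. The line $ik$ is \emph{stressed at $i$} if $c_{ik}\ne0$. The off-diagonal entries of $H$ vanish outside the lines, while on a line:
\begin{align}\label{eq:H}
H_{ik}=-\tfrac12\left(c_{ik}y_{ik}+\overline{c_{ki}y_{ik}}\right).
\end{align}

\begin{lemma}\label{lem:contact}
Let $v'$ be a $C^1$ map with $F_y(v')=F_y(v)$ on $\Omega$, and put $D_{ik}=\bar v_i(v_i-v_k)-\bar v_i'(v_i'-v_k')$. At a.e. point of $\Omega$, every stress at $v$ satisfies $Hv'=0$ and:
\begin{align}\label{eq:D}
c_{ik}D_{ik}+c_{ki}D_{ki}=0\quad\text{for every line } ik.
\end{align}
The relation $Hv'=0$ also holds when $y$ is fixed, for any family of Hermitian forms.
\end{lemma}
\begin{proof}
Differentiating in $v$, we see that the range of $\nabla F_y(v)$ is contained in that of $\nabla F_y(v')$. At a.e. point the first Jacobian has the largest possible rank, so the ranges coincide. Hence a stress at $v$ is a stress at $v'$.

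Next, differentiate in $y_{ik}$ along $\xi\in\mathbb{C}$ and multiply by the stress. The term containing the derivative of $v'$ vanishes because $Hv'=0$. We get $\Re[\xi(c_{ik}D_{ik}+c_{ki}D_{ki})]=0$ for all $\xi$, which is \eqref{eq:D}.
\end{proof}
\medskip

\noindent Suppose now that there are exactly $2N$ readings. We call $v$ \emph{certified} if the Jacobian at $v$ has rank $2N-1$ and, for a nonzero stress at $v$, the only solutions $u$ of:
\begin{align}\label{eq:cert}
Hu=0,\qquad \ell_\nu(v)\ell_\mu(u)=\ell_\mu(v)\ell_\nu(u)
\end{align}
are the complex multiples of $v$. Here $\mu,\nu$ run over the pairs of shunt-free meters located at the same bus, if there are any.
\medskip

\begin{lemma}\label{lem:cert}
If one state is certified, then a.e. state is identifiable. If the forms depend polynomially on real parameters and a certified state exists for one parameter value, then the conclusion holds for a.e. parameter value.
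\end{lemma}
\begin{proof}
Take a row of the adjugate of the Jacobian that is nonzero at the certified state. It is a stress that depends polynomially on $\Re v$, $\Im v$ and the parameters. With this stress, some minor of order $N-1$ of \eqref{eq:cert} is a nonzero polynomial. Hence a.e. state is certified, for a.e. parameter value.

Suppose that a second branch exists. At a.e. point it satisfies $Hv'=0$, by Lemma \ref{lem:contact}. It satisfies the other equations in \eqref{eq:cert} because $\bar v_i'\ell_\mu(v')=\bar v_i\ell_\mu(v)\neq0$ for each shunt-free meter $\mu$ at $i$. Thus $v'=\tau v$, and equality of the readings gives $|\tau|=1$. This contradicts \eqref{eq:branch}.
\end{proof}
\medskip

\noindent Finally, we recall two known results. \emph{Rado's theorem} \cite{Ox} states that finitely many subsets of a matroid have an independent system of distinct representatives if every $k$ of them have a union of rank at least $k$.

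\emph{Bernstein's theorem} \cite{Ber} concerns linear subspaces $L_1,L_2\subseteq\mathbb{C}^S$ that lie in no coordinate hyperplane. Let $r_i(X)$ be the dimension of the projection of $L_i$ on $\mathbb{C}^X$. If $|X|\le r_1(X)+r_2(X)-1$ for all nonempty $X\subseteq S$, then the entrywise product $L_1\times L_2\to\mathbb{C}^S$ has dense image.

\section{The global observability test}\label{sec:test}
\noindent In this section we state the test and prove that it is exact. A nonempty set $R$ of readings is \emph{overloaded} if:
\begin{align*}
|R|\ge 2\,|\supp R|.
\end{align*}
A \emph{circuit} is a minimal overloaded set, and a set is \emph{sparse} if it contains no circuit. By minimality, the support of a circuit is connected. Take the supports of all circuits, together with the single buses that carry a voltmeter, and merge the sets that intersect. We call the resulting disjoint sets the \emph{bodies}.
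\begin{center}
\fbox{\parbox{8.2cm}{
\textbf{Global observability test}\\
1. If there is not exactly one body, return NO. Otherwise, let $K$ be this body.\\
2. Look for a nonempty set $U\subseteq V\setminus K$ and $|U|$ meters, \emph{located} in $K$ and supported in $K\cup U$, that can be matched to distinct buses of $U$ in their supports. If they exist, replace $K$ by $K\cup U$ and repeat.\\
3. Return YES if $K=V$, and NO otherwise.
}}
\end{center}
The test runs in polynomial time. Indeed, the sparse sets form the matroid induced by $2|\supp R|-1$ \cite{Ox,ST}. By Hall's theorem, a set is sparse exactly when, after doubling any one reading, the readings can be assigned to buses of their supports with at most two per bus. So the connected components of this matroid, and hence the bodies, are found by bipartite matching. Step 2 is a Dulmage-Mendelsohn decomposition \cite{LP}. Theorems \ref{th:yes} and \ref{th:no} hold for any choices made in that step.

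For example, take a tree with one voltmeter and a flow meter at one end of each line. The classical criterion accepts all $2^{N-1}$ choices of ends. Our test accepts only the choice in which each meter is at the end nearer to the voltmeter. If there are voltmeters at all the leaves instead, it accepts every choice.
\medskip

\noindent Both proofs use the following construction. Let $\mathcal{B}$ be a family of disjoint nonempty sets of buses. A reading is \emph{external} if its support lies in no member of $\mathcal{B}$. We call $\mathcal{B}$ \emph{closed} if every nonempty union of $b$ members and $n$ buses outside the members supports at most $b+2n-1$ external readings.

When the members are connected and contain all the voltmeters, we define the \emph{reduced placement} $F^*_y$ as follows. Remove from each meter the lines that lie inside a member, and discard the empty meters and all voltmeters. In each member choose a rooted spanning tree, and put a voltmeter at its root and a shunt-free flow meter at the parent end of each of its lines.

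If $v$ has no zero entry, the $2|B|-1$ new readings in a member $B$ determine $v$ on $B$ up to a phase, by a smooth recursion from the root. In particular their gradients are independent, and:
\begin{align}\label{eq:red}
F_y^*(v')=F_y^*(v)\ \Longrightarrow\ F_y(v')=F_y(v).
\end{align}

\begin{lemma}\label{lem:count}
The following hold:
\begin{enumerate}
\item If $\mathcal{B}$ is closed, every circuit is supported in a member.
\item The reduced placement is sparse if and only if $\mathcal{B}$ is closed.
\item The family of bodies is closed.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\mathcal{B}$ be closed. Let $R$ be either a circuit supported in no member, or a nonempty set of reduced readings. Suppose that $W=\supp R$ meets $b$ members and has $n$ other buses. In both cases $R$ has at most $2|B\cap W|-1$ readings inside each of these members $B$. It has at most $b+2n-1$ other readings. Thus $|R|\le2|W|-1$, which proves the first statement and one half of the second. The other half follows by counting the reduced readings in a union of members and buses.

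For the third statement, let $B$ be a body, and let $I_B$ be a maximal sparse set of readings supported in $B$. Call a nonempty $U\subseteq B$ \emph{tight} if it supports $2|U|-1$ readings of $I_B$. The number of supported readings is supermodular in $U$, so two intersecting tight sets have a tight union. Hence the maximal tight sets are disjoint.

By maximality of $I_B$, every other reading in $B$ is supported in a tight set. Since $I_B$ is sparse, the maximal tight sets therefore form a closed family for the readings in $B$. By the first statement, each circuit in $B$ lies in one of them. These circuits connect $B$, unless $B$ is a single bus with a voltmeter. In either case $B$ is tight, i.e., $|I_B|=2|B|-1$.

The union of the sets $I_B$ is sparse. Extend it to a maximal sparse set $I$. A reading outside $I$ belongs to a circuit, so it is not external. Thus $I$ contains all external readings, and its sparsity gives the required bound.
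\end{proof}

\subsection{Sufficiency of the test}
\noindent We first treat a single linear relation among the currents $\ell_\mu$.
\medskip

\begin{lemma}\label{lem:one}
Fix $y$ and a placement consisting of $N$ shunt-free meters. Assume that the forms $\ell_\mu$ have rank $N-1$ and satisfy $\sum_\mu\gamma_\mu\ell_\mu=0$ with all $\gamma_\mu\ne0$. Define $A$ by $(Au)_i=\sum_{o(\mu)=i}\gamma_\mu\ell_\mu(u)$. If $A^H$ is not a scalar multiple of $A$, then there is a certified state.
\end{lemma}
\begin{proof}
Let $v=\one+\epsilon\delta$, with $\epsilon>0$ and:
\begin{align*}
q:=\delta^HA\delta=\sum_\mu\gamma_\mu s_\mu(\delta)\ne0.
\end{align*}
The derivative of $s_\mu$ at $v$ along $u$ is $\bar v_{o(\mu)}\ell_\mu(u)+\epsilon\bar u_{o(\mu)}\ell_\mu(\delta)$. For fixed $u$ it tends to $\ell_\mu(u)$ as $\epsilon\to0$, and these limits fill the complex hyperplane $\sum_\mu\gamma_\mu s_\mu=0$. For $u=(v/2-\one)/\epsilon^2$ it equals $s_\mu(\delta)$, and this vector is outside the hyperplane. Hence the Jacobian has rank $2N-1$ for small $\epsilon$, and its stress, suitably scaled, tends to $c=j\bar q\gamma$. After dividing its second group of equations by $\epsilon$, system \eqref{eq:cert} tends to:
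\begin{align}\label{eq:lim}
(\bar qA-qA^H)u=0,\quad \ell_\nu(\delta)\ell_\mu(u)=\ell_\mu(\delta)\ell_\nu(u).
\end{align}
It suffices to show that \eqref{eq:lim} has rank at least $N-1$ for a.e. $\delta$. Its minors are polynomials in $(\delta,\bar\delta)$. To show that one of them is not identically zero, we may replace $\bar\delta$ by an independent vector $\eta$. Then $q$ becomes $\eta^TA\delta$ and $\bar q$ becomes $\eta^TA^H\delta$.

The vectors $A\delta$ and $A^H\delta$ are linearly independent for a.e. $\delta$. Otherwise they are dependent for all $\delta$. If $A$ has rank at least two, linearity then makes the factor between them constant. If $A=\xi\zeta^H$ has rank one, then $\zeta$ is parallel to $\xi$. Both cases contradict the assumption on $A$. Further, $(A\delta)_i\ne0$ for a.e. $\delta$ at each bus $i$ with a meter, since $A_{ik}=-\gamma_\mu y_{ik}\neq0$ when $o(\mu)=i$ and $ik\in E_\mu$.

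Fix such a $\delta$, and choose $\eta$ with $\eta^TA\delta=0$ and $\eta^TA^H\delta=1$. The first equation in \eqref{eq:lim} becomes $Au=0$. The others give numbers $t_i$ with $\ell_\mu(u)=t_i\ell_\mu(\delta)$ for all meters at $i$. Then $t_i(A\delta)_i=0$, so all $\ell_\mu(u)$ vanish and $u$ is constant. Thus the rank is $N-1$.
\end{proof}
\medskip

\begin{lemma}\label{lem:blocks}
The following placements are globally observable:
\begin{enumerate}
\item injection meters at all buses of a connected network, with arbitrary fixed shunts;
\item a shunt-free flow meter at one end of each line of a cycle.
\end{enumerate}
\end{lemma}
\begin{proof}
For the cycle take $\gamma_\mu=\pm1/y_{ik}$. If the meter of $ik$ is at $i$, then $A_{ik}\ne0=A_{ki}$, so Lemmas \ref{lem:one} and \ref{lem:cert} apply.

For injections, first let $N\ge3$ and remove the shunts. Then $\gamma=\one$ and $A$ is the admittance matrix $Y$. It has rank $N-1$, because $\Re u^HYu>0$ for nonconstant $u$. Moreover, $Y^H=\bar Y$ is a multiple of $Y$ only if all $y_{ik}$ have the same argument. So a certified state exists for some $y$. By continuity it stays certified for the data $(y,a/t)$ with $t$ large, hence also for $(ty,a)$. Lemma \ref{lem:cert} gives the claim.

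Now let $N=2$. Without shunts, $s_1+s_2=y|v_1-v_2|^2$ determines $v_1-v_2$ up to a phase. If $v_1\neq v_2$, then $s_1$ and $s_2$ give $v_1$ and $v_2$. If $(a_1,a_2)\neq0$, put $W_{ik}=\bar v_iv_k-\bar v_i'v_k'$. Equal readings give:
\begin{align*}
(1+a_1/y)W_{11}=W_{12},\quad (1+a_2/y)W_{22}=\overline{W_{12}}.
\end{align*}
For a.e. $y$ the number $(1+a_1/y)(1+a_2/y)$ is not real. Multiplying the two equations then gives $W_{12}=0$, and so $W=0$.
\end{proof}
\medskip

\noindent Given $v$ and $v'$, call a line $ik$ \emph{rigid} if $(v_i',v_k')=e^{j\alpha}(v_i,v_k)$ for some $\alpha$. The next lemma is the central step of the paper.
\medskip

\begin{lemma}\label{lem:rigid}
Consider any placement and a $C^1$ map $v'$ with $F_y(v')=F_y(v)$ on $\Omega$. At a.e. point of $\Omega$ and for every stress at $v$, all stressed lines are rigid.
\end{lemma}
\begin{proof}
Take a point at which Lemma \ref{lem:contact} holds and the entries of $v$ are nonzero and distinct. There are finitely many placements as in Lemma \ref{lem:blocks} on subnetworks, with shunts that are sums of some of the $a_\mu$. We may assume that the restriction of $v$ is identifiable for each of them.

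If $ik$ is stressed at $i$ only, then \eqref{eq:D} gives $D_{ik}=0$. So the flow $y_{ik}\bar v_i(v_i-v_k)$ is the same for $v$ and $v'$, whether or not it is measured separately.

Let $E_2$ be the set of lines stressed at both ends. At a bus $i$, add the powers $s_\mu$ with $c_\mu\ne0$, and subtract the flows on the lines stressed at $i$ only. The result is the injection at $i$ into the subnetwork $E_2$, with a shunt, and it is the same for $v$ and $v'$. By the first part of Lemma \ref{lem:blocks}, applied to each component of $E_2$, all lines of $E_2$ are rigid.

Consequently, each stressed line has the same flow for $v$ and $v'$ at one of its ends. By the second part of Lemma \ref{lem:blocks}, every line on a cycle of stressed lines is rigid.

It remains to treat a bridge $ik$ of the graph of stressed lines that is stressed at $i$ only. Let $W$ be its side containing $i$. By \eqref{eq:H}, the only nonzero entry of $H$ with row in $W$ and column outside $W$ is $H_{ik}$. For $u\in\ker H$ we get:
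\begin{align*}
0&=v_W^H(Hu)_W-(Hv)_W^Hu_W\\
&=\bar v_iH_{ik}u_k-\overline{H_{ik}v_k}\,u_i.
\end{align*}
Taking $u=v$ shows that $\bar v_iH_{ik}v_k$ is real, and it is nonzero. Taking $u=v'$ then gives $v_i'/v_i=v_k'/v_k$. This ratio has modulus one because $D_{ik}=0$.
\end{proof}
\medskip

\begin{theorem}\label{th:yes}
If the test returns YES, then the placement is globally observable.
\end{theorem}
\begin{proof}
Suppose that a second branch exists. Shrinking $\Omega$, we may assume that $v$ has no zero entry and that the set of rigid lines is constant. Let $\mathcal{B}$ consist of the components formed by the rigid lines, and of the remaining voltmeter buses as singletons. On each member $v'$ equals $v$ up to a phase. Hence the reduced readings of $\mathcal{B}$ agree at $v$ and $v'$ throughout $\Omega$.

Apply Lemma \ref{lem:rigid} to the reduced placement. Its external meters contain no rigid line, so at a.e. point every stress vanishes on them. Its other readings have independent gradients. Thus there is no nonzero stress. On the other hand, an overloaded set $R$ always carries one, since its gradients span a space of dimension at most $2|\supp R|-1$. So the reduced placement is sparse.

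By Lemma \ref{lem:count}, each circuit of the original placement lies in a member of $\mathcal{B}$. Therefore the unique body $K$ lies in a member. After a change of phase, $v'=v$ on $K$.

Finally, consider an iteration of Step 2 with $v'=v$ on $K$. Each meter used there is located in $K$, so it gives $\ell_\mu(v'-v)=0$. This is a square linear system for $(v'-v)_U$. Its nonzero entries are distinct variables $-y_{ik}$, and its pattern has a perfect matching. So it is nonsingular for a.e. $y$, and $v'=v$ on $K\cup U$. By induction $v'=v$, contradicting \eqref{eq:branch}.
\end{proof}
\medskip

\noindent A reading is \emph{critical} if its removal lowers the generic rank of the Jacobian. Such readings are avoided in practice, because errors in them cannot be detected \cite{AG}. The same design rule also removes all false solutions.
\medskip

\begin{corollary}
If the Jacobian has generic rank $2N-1$ and no reading is critical, then the placement is globally observable.
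\end{corollary}
\begin{proof}
At a.e. point each meter has $c_\mu\ne0$ in some stress. By Lemma \ref{lem:rigid}, all metered lines are rigid at a.e. point of any second branch. These lines connect $V$, since otherwise the rank would be at most $2N-2$. This contradicts \eqref{eq:branch}.
\end{proof}

\subsection{Necessity of the test}
\noindent We use the following version of the spanning tree criterion of \cite{KCD}.
\medskip

\begin{lemma}\label{lem:rank}
Let $\mathcal{M}$ be a set of meters and $X\subseteq V$. Assume that every nonempty $\mathcal{M}'\subseteq\mathcal{M}$ satisfies:
\begin{align*}
|\mathcal{M}'|\le|\supp\mathcal{M}'|-1,\quad |\mathcal{M}'|\le|\supp\mathcal{M}'\setminus X|.
\end{align*}
Then, for a.e. $y$, the forms $\ell_\mu$ ($\mu\in\mathcal{M}$) and $v_i$ ($i\in X$) are linearly independent.
\end{lemma}
\begin{proof}
Merge $X$ into one vertex. Applying the assumptions to each connected component, we see that the lines of $\mathcal{M}'$ have rank at least $|\mathcal{M}'|$ in the graphic matroid. By Rado's theorem there are distinct lines $e_\mu\in E_\mu$ that form a forest. Their voltage differences are independent on $\{v_X=0\}$.

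Set $y=1$ on these lines and $y=0$ elsewhere. The matrix expressing the $\ell_\mu$ in terms of the voltage differences has diagonal entries $\pm1$. Any other nonzero term of its determinant would give a cycle in the forest, because two meters that share a line sit at its two ends. So the determinant is $\pm1$. Thus some maximal minor of our forms is a nonzero polynomial in $y$.
\end{proof}
\medskip

\begin{theorem}\label{th:no}
If the test returns NO, then $v$ is not identifiable for all $(y,v)$ in a nonempty open set. If moreover there are no shunts, then for a.e. $y$ every neighborhood of $\one$ contains a nonempty open set of states that are not identifiable.
\end{theorem}
\begin{proof}
By \eqref{eq:red}, we may replace the placement by the reduced placement of its bodies. This is sparse by Lemma \ref{lem:count}. Let it have $p$ meters and voltmeter set $S$, so that $|S|$ is the number of bodies and $2p+|S|\le2N-1$. If the inequality is strict, the constant rank theorem shows that the fiber through a.e. state has dimension at least two, and we are done.

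So let $2p+|S|=2N-1$. Remove the shunts, and fix $y$ for which all instances of Lemma \ref{lem:rank} hold. We will find $v$ arbitrarily close to $\one$ and a state $v'$, not a phase multiple of $v$, such that $F^*_y(v')=F^*_y(v)$ and $\nabla F_y^*(v')$ is onto. By the implicit function theorem, such a partner $v'$ persists under small changes of $v$, of $y$ and of the shunts. This proves both claims, since the data $(y,a/t)$ and $(ty,a)$ are equivalent. As $|S|$ is odd, there are two cases.
\smallskip

\textit{Case 1: $|S|\ge3$.} By Lemma \ref{lem:rank}, the space $L=\{v:\ell_\mu(v)=0\ \forall\mu\}$ has dimension $d=N-p$. It contains $\one$, and $|S|=2d-1$, so $d\ge2$. Let $r(X)$ be the dimension of its projection on $\mathbb{C}^X$. We claim that:
\begin{align}\label{eq:r}
|X|\le2r(X)-1\quad\text{for all nonempty } X\subseteq S.
\end{align}
Let $p(U)$ count the meters supported in $U$. Choose a maximal $X_0\subseteq X$ such that $p(U)+|X_0\cap U|\le|U|$ for all $U\subseteq V$. Lemma \ref{lem:rank} gives $r(X)\ge|X_0|$. By supermodularity there is a largest set $U$ for which equality holds, and by maximality of $X_0$ it contains $X\setminus X_0$. If $U$ is empty, then $X=X_0$. Otherwise sparsity gives:
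\begin{align*}
|X\cap U|\le2|U|-2p(U)-1=2|X_0\cap U|-1.
\end{align*}
In both cases \eqref{eq:r} follows.

Apply Bernstein's theorem to the projections of $L$ and $\bar L$ on $\mathbb{C}^S$. Some maximal minor of the Jacobian of their product is a nonzero polynomial, so it does not vanish identically on the pairs $(v,\bar v)$. Hence $v\mapsto(|v_i|^2)_{i\in S}$ has rank $2d-1$ at a.e. $v\in L$. Also $r(S)=d$ by \eqref{eq:r}, so the map:
\begin{align*}
g([v])=\frac{(|v_i|^2)_{i\in S}}{\sum_{i\in S}|v_i|^2}
\end{align*}
is smooth on the complex projective space of $L$. It sends a compact manifold of dimension $2d-2>0$ into an affine space of the same dimension. It is not onto, so its degree modulo two is zero, and each regular value has an even number of preimages \cite{Mil}.

The critical values of $g$ and the images of the hyperplanes $v_i=0$ form a null set. Since $g$ has full rank almost everywhere, there are $v\in L$ arbitrarily close to $\one$ whose value avoids this set. Such a value has a second preimage $[v']$. After scaling, $v'$ has the same magnitudes on $S$ as $v$, and all meters read zero at both states. As $v'$ has no zero entry, the derivatives $\bar v'_{o(\mu)}\ell_\mu$ of the meters are onto $\mathbb{C}^p$, with kernel $L$. On $L$ the derivative of the magnitudes is onto, because $[v']$ is a regular point. Hence $\nabla F_y^*(v')$ is onto.
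\smallskip

\textit{Case 2: $S=\{b\}$.} Now $p=N-1$, and Step 2 ends with $K\ne V$. By construction and by sparsity, $K$ supports exactly $|K|-1$ meters. For $U\subseteq V\setminus K$, the set $K\cup U$ supports at most $|U|$ further meters, with equality for $U=V\setminus K$. Choose a minimal nonempty $U$ with equality, and let $\mathcal{M}$ be these $|U|$ meters.

By minimality, any $k$ meters of $\mathcal{M}$, with $0<k<|U|$, involve at least $k+1$ buses of $U$. In particular Hall's theorem matches $\mathcal{M}$ with $U$. Since Step 2 has stopped, some $\mu\in\mathcal{M}$ must be located at a bus $i\in U$.

By Lemma \ref{lem:rank} there is a unique $z$ with $z_b=0$, $\ell_\mu(z)=1$ and $\ell_\nu(z)=0$ for all $\nu\ne\mu$. The meters supported in $K$ force $z_K=0$. We also have $z_i\ne0$. Otherwise Lemma \ref{lem:rank}, applied to $\mathcal{M}\setminus\{\mu\}$ and $X=K\cup\{i\}$, would give $z=0$ on $K\cup U$, contrary to $\ell_\mu(z)=1$. Define:
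\begin{align*}
v(w)=\one+(w-1)z/z_i,\qquad w\in\mathbb{C}.
\end{align*}
At $v(w)$ the voltmeter reads one, the meters $\nu\neq\mu$ read zero, and $s_\mu=\bar w(w-1)/z_i$. These readings are unchanged when $w$ is replaced by $w'=1-\bar w$. Choose $w$ close to $1$ so that $v=v(w)$ and $v'=v(w')$ have no zero entry. They agree at $b$ and differ at $i$, so they are not phase multiples.

Let $u$ lie in the kernel of $\nabla F_y^*(v')$. The meters $\nu\ne\mu$ force $u\in\mathbb{C}\one+\mathbb{C}z$, and the voltmeter gives $\Re u_b=0$. After subtracting a real multiple of $jv'$, we have $u=\omega z/z_i$. The meter $\mu$ now gives $2\Re(\overline{w'}\omega)=\bar\omega$. Since $\Re w'\ne1/2$, we get $\omega=0$. Thus the kernel has dimension one, and the Jacobian is onto.
\end{proof}

\section{Power flow analysis}\label{sec:pf}
\noindent In this section we fix the network and drop the genericity of $y$. Let $Y$ be its admittance matrix without shunts, and $s_i(v)=\bar v_i(Yv)_i$. We consider two sets of data. The first is that of \cite{NTN}. The second is the usual load flow specification, with PV and PQ buses, together with the active power of the slack bus.
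\medskip

\begin{theorem}\label{th:pf}
For every $y$ with $\Re y_{ik}>0>\Im y_{ik}$, the following hold:
\begin{enumerate}
\item The injections $(s_i)_{i\in V}$ identify a.e. state if and only if $N=2$ or the lines do not all have the same R/X ratio.
\item Let $S\subseteq V$ be nonempty. The readings $\Re s_i$ for $i\in V$, $\Im s_i$ for $i\notin S$, and $|v_i|^2$ for $i\in S$ identify a.e. state.
\end{enumerate}
\end{theorem}
\begin{proof}
In the first statement, the case $N=2$ was treated in the proof of Lemma \ref{lem:blocks}. If the ratios differ, then $\bar Y$ is not a multiple of $Y$, and Lemmas \ref{lem:one} and \ref{lem:cert} apply.

Suppose that $N\ge3$ and the ratios are equal. Dividing by a constant, we may take $Y$ to be a real Laplacian with positive weights. All readings then lie in the hyperplane $\Im\sum_is_i=0$. Number the buses so that $1$ and $2$ are adjacent. Define $v'$ by $(v_1',v_2',v_3')=(1,j,0)$ and $(Yv')_i=0$ for $i>3$. Its injections satisfy $s_i=0$ for $i\ge3$ and $s_1+s_2>0$. The maximum principle gives $\Im v'\ge0$, so $\Im s_2=-\Im s_1>0$.

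Let $z$ be the real vector with $Yz=e_1-e_2$ and $z_2=0$, so that $z_1=z^TYz>0$. The state:
\begin{align*}
v=\alpha\one+\beta z,\quad \beta=\sqrt{(s_1+s_2)/z_1},\quad\alpha=-\bar s_2/\beta
\end{align*}
has the same injections as $v'$. Unlike $v'$, it has no zero entry, because $\Im\alpha\ne0$. The kernel of the Jacobian at $v$ therefore lies in $\mathbb{C}\one+\mathbb{C}z$. On this space the formulas above invert the readings smoothly up to a phase, so the rank is $2N-1$. Hence a neighborhood of $v$ is mapped onto a neighborhood in the hyperplane, and no state near $v'$ is identifiable.

For the second statement we show that $\one$ is certified. Write $Y=G-jB$, where $G$ and $B$ are Laplacians with positive weights. A vector $\xi+j\eta$ in the kernel of the Jacobian at $\one$ satisfies $G\xi+B\eta=0$, $(G\eta-B\xi)_i=0$ for $i\notin S$, and $\xi_i=0$ for $i\in S$. Thus:
\begin{align*}
0&=\eta^T(G\xi+B\eta)-\xi^T(G\eta-B\xi)\\
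&=\eta^TB\eta+\xi^TB\xi.
\end{align*}
So $\xi=0$, $\eta$ is constant, and the rank is $2N-1$. The sum of the active injections is a stress, with $H=G$ and $\ker G=\mathbb{C}\one$. Lemma \ref{lem:cert} concludes the proof.
\end{proof}
\medskip

\noindent The second statement says that, for a.e. operating point, no other load flow solution has the same total loss. For $N\ge3$, Lemma \ref{lem:cert} extends both positive statements to $Y+tY_1$, for any matrix $Y_1$ and a.e. real $t$. The matrix $Y_1$ can describe shunts and transformer taps.

Finally, we return to problem \eqref{eq:ls}. Let $x$ consist of the voltage magnitudes and angles, with the angle of bus $1$ fixed at zero. Let $\mathbf{C}$ be the box with magnitudes in $[u_{\min},u_{\max}]$, $0<u_{\min}<u_{\max}$, and angles in $[-\pi,\pi]$. Put $\rho(x)=F(x)-F(x^*)$, and let $L_F$ be a Lipschitz constant of $\nabla F$ on $\mathbf{C}$. For $M\ge L_F$, the MPG-N iterate $x_{k+1}$ minimizes over $\mathbf{C}$ the model:
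\begin{align*}
\Psi_k(x)=\|\rho(x_k)+\nabla F(x_k)(x-x_k)\|+\frac M2\|x-x_k\|^2.
\end{align*}

\begin{corollary}
Assume that the readings identify a.e. state. Then, for a.e. $x^*\in\mathbf{C}$, there is $\sigma>0$ such that:
\begin{align*}
\|x-x^*\|&\le f(x)/\sigma\quad\forall x\in\mathbf{C},\\
f(x_{k+1})&\le\frac{M+L_F}{2\sigma^2}\,f(x_k)^2\quad\forall k\ge0.
\end{align*}
\end{corollary}
\begin{proof}
By the constant rank theorem, the generic rank of the Jacobian is $2N-1$. So, for a.e. $x^*$, the matrix $\nabla F(x^*)$ is injective and $x^*$ is the only zero of $f$ in $\mathbf{C}$. Compactness gives the first inequality. The second follows by the usual argument for sharp minima \cite{BF}:
\begin{align*}
f(x_{k+1})&\le\Psi_k(x_{k+1})\le\Psi_k(x^*)\\
&\le\frac{M+L_F}{2}\|x_k-x^*\|^2,
\end{align*}
combined with the first inequality.
\end{proof}
\medskip

\noindent Thus the residual bounds the distance to $x^*$ on the whole box, and MPG-N converges quadratically to $x^*$ once $f(x_k)<2\sigma^2/(M+L_F)$. The constant $\sigma$ depends on $x^*$, and we do not claim that this level is reached from every starting point.

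\section{Conclusion}
\noindent In this paper, we have characterized the placements of complex power meters and voltmeters that determine the state of a generic AC network globally. The criterion depends only on the graph and on the location of the meters, and it is decided in polynomial time. For power flow analysis without a slack bus and without shunts, we have shown that on three or more buses almost every state is identifiable exactly when the R/X ratio is not uniform. The corresponding criteria for unpaired power measurements and for zero-injection constraints remain open.

\end{document}
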